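# Infinite horizon control of linear DAEs and uniformly stable Galerkin models of dissipative systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Restricting a linear evolution equation in a Hilbert space to a finite-dimensional trial space gives an overdetermined differential-algebraic equation (DAE). We show that the Riccati matrix of an infinite horizon control problem for this DAE is a numerical viscosity which works for every contraction semigroup and every trial space in the domain of its generator. The resulting model is contractive. It inherits exponential and polynomial decay, and also stabilizability and detectability for bounded input and output operators, with constants independent of the trial space. The models and their adjoints converge if the trial spaces approximate the domain in the graph norm. The viscosity is in general a dense matrix, computed from the Galerkin matrix and the Gram matrix of the residual. No rule using the Galerkin matrix alone is convergent and uniformly stable for all exponentially stable contraction semigroups.

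## I. Introduction

Let $A$ generate a contraction semigroup $T$ on a Hilbert space $Z$, and consider
$$\dot x(t)=Ax(t),\qquad x(0)=x_0 .$$
Given a finite-dimensional space $V\subset D(A)$ with orthogonal projection $\Pi$, Galerkin's method replaces $A$ by $A_V=\Pi A|_V$. We assume no self-adjoint structure, spectral gap or mesh regularity. We look for a matrix $G_V$, computed from the action of $A$ on $V$, such that:

1. $e^{tG_V}$ is a contraction which approaches $T(t)$ as $V$ is refined, and
2. if $T$ is exponentially stable, then $\|e^{tG_V}\|\le Me^{-\alpha t}$, with $M$ and $\alpha>0$ independent of $V$.

We prove that one can take $G_V=A_V-S$, where $S$ is the largest symmetric solution of
$$A_V^*S+SA_V-S^2+N^*N=0,\qquad N=(I-\Pi)A|_V .$$

**Motivation.** Zhuk and Petreczky [1] treated infinite horizon linear quadratic (LQ) control and minimax observers for finite-dimensional DAEs without regularity assumptions; see also [2], [3]. Their interest came from PDEs: projecting the Kolmogorov equation gives a DAE in which the projection error acts as noise. On an infinite horizon, such a model must reproduce the long-time behaviour of the PDE.

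Galerkin models often fail to do so. Spurious modes can drive the discrete decay rate to zero, both for damped waves [4], [5] and for delay equations [6]. The adjoint semigroups may also fail to converge [7]. The classical approximation theory of LQ control [8], [9] therefore takes uniform stabilizability and adjoint convergence as hypotheses, to be checked for each equation and scheme.

**Contribution of the paper.** We treat the projection error as the control input of a DAE and minimize its energy. The closed loop satisfies
$$|(i\theta-G_V)v|=|(i\theta-A)v|\qquad (v\in V,\ \theta\in\mathbb R).$$
Hence every weakly damped mode of the model is an approximate mode of the PDE. For contraction semigroups we obtain the following results.

- If the PDE halves the norm of every state in time $\tau$, then the model does so in time $5\tau$, for every $V$. Polynomial decay is inherited too (Corollary 1).
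- The models and their adjoints converge when the trial spaces approximate $D(A)$ in the graph norm (Theorem 2).
- One model is uniformly stabilizable and detectable for all bounded input and output operators for which the PDE has these properties (Theorem 5). For skew-adjoint $A$ it inherits observability inequalities, with an added viscosity term, in any time longer than that of the PDE (Theorem 6).

The stability theorem also covers quasi-dissipative DAEs without regularity assumptions (Theorem 1). Theorems 3 and 4 treat trial spaces outside $D(A)$ and inexact viscosities. Theorem 7 shows that information beyond $A_V$ is needed.

**Related work.** Numerical viscosity restores uniform decay for finite difference waves [10] and for second order systems with a spectral gap [11]. The closest general results are those of Ervedoza [12] and Miller [13]. They transfer resolvent conditions to general finite element meshes, within a filtered frequency range, for systems built from a self-adjoint operator. The abstract decay theorem of [14] assumes a uniform discrete observability inequality, and the survey [15] identifies its verification as the difficult step. Compatible spaces for uniformly damped waves are studied in [16], [17].

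Galerkin projection in a strict Lyapunov inner product preserves exponential stability on any trial space; see, e.g., [18]. However, it requires a solution of an operator Lyapunov inequality, and it changes the energy. Our construction uses only a finite matrix equation and keeps the energy.

The variational principle used here is not new. Turkington [19] closes statistical models by minimizing a time-integrated Liouville residual, with the value function acting as a dissipation potential. Parish and Carlberg [20] minimize residuals over time windows. Proposition 1 below is a form of the classical spectral factorization identity of LQ theory [21], and rectangular truncations are a known tool for pseudospectra [22]. As far as we know, the uniform stability, stabilizability and adjoint convergence of this closure are new.

**Outline of the paper.** Section II formulates the problem. Section III contains the construction and its properties. The Appendix proves Theorem 7.

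### A. Notation

All spaces are real Hilbert spaces, complexified when complex numbers occur. We write $|\cdot|$ for norms of vectors, $\Pi_W$ for the orthogonal projection onto $W$, and $\mathbb R_+=[0,\infty)$. A family of semigroups is *uniformly exponentially stable* if all its members obey one bound $Me^{-\alpha t}$ with $\alpha>0$. A pair $(A,C)$ is *detectable* if $A+LC$ generates an exponentially stable semigroup for some bounded $L$. A pair $(A,B)$ is *stabilizable* if $(A^*,B^*)$ is detectable.

## II. Problem statement

Let $F,A:X\to Z$ be bounded operators, and consider the DAE
$$\frac{d(Fx)}{dt}=Ax+f. \tag{1}$$
As in [1], $x$ and $f$ are locally square integrable and $Fx$ is absolutely continuous. We call (1) *quasi-dissipative* if, for some $\omega\ge0$,
$$\langle Ax,Fx\rangle\le\omega|Fx|^2\qquad(x\in X). \tag{2}$$
Its stability is measured by
$$\gamma(s)=\inf_{|Fx|=1}|(sF-A)x|,\qquad \psi=\inf_{\operatorname{Re}s\ge0}\gamma(s).$$

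In the *semigroup case*, $A$ generates a $C_0$-semigroup $T$ on $Z$, $X=D(A)$ carries the graph norm, and $F$ is the inclusion. Then (2) means $\|T(t)\|\le e^{\omega t}$, and $\gamma(s)=\|(s-A)^{-1}\|^{-1}$ on the resolvent set. If $T$ is exponentially stable, then $1/\psi\le\int_0^\infty\|T(t)\|dt<\infty$.

A *trial space* is a finite-dimensional subspace $V\subset X$. Put $Z_V=FV$, $\Pi=\Pi_{Z_V}$ and $V_0=V\cap\ker F$. Throughout, either $F$ is injective or (2) holds. In both cases
$$AV_0\perp Z_V. \tag{3}$$
Indeed, in the second case apply (2) to $x+rk$ with $k\in V_0$, and let $r\to\pm\infty$.

Choose a linear map $J:Z_V\to V$ with $FJ=I$ and $AJZ_V\perp AV_0$. One can take $J=J_0-(A|_{V_0})^+AJ_0$, where $J_0$ is any right inverse of $F|_V$ and $^+$ denotes the pseudoinverse.

**Definition 1 (Galerkin data).** The *Galerkin matrix* is $A_V=\Pi AJ$, and the *residual* is $N=(I-\Pi)AJ$.

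In the semigroup case $Z_V=V$ and $J=I$. In an orthonormal basis $(v_i)$ of $V$ we then have
$$A_V=\big(\langle v_i,Av_j\rangle\big),\qquad N^*N=\big(\langle Av_i,Av_j\rangle\big)-A_V^*A_V .$$

**Definition 2 (Convergence).** Consider the semigroup case. Trial spaces $V_n$ are *complete* if $\operatorname{dist}_X(z,V_n)\to0$ for all $z\in X$. Semigroups $T_n$ on subspaces of $Z$, with orthogonal projections $\Pi_n$, *converge* to $T$ if $T_n(t)\Pi_nz\to T(t)z$ for all $z\in Z$, uniformly on bounded time intervals.

**Problem 1 (Uniformly stable approximation).** Compute from $A_V$ and $N^*N$ an operator $G_V$ on $Z_V$ with the following properties, whenever (2) holds.

1. $\|e^{tG_V}\|\le e^{\omega t}$.
2. If $\psi>0$, the semigroups $e^{tG_V}$ are uniformly exponentially stable.
3. In the semigroup case with $T$ bounded, they converge to $T$ along every complete sequence.

## III. Main results

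The model is constructed in §III-A, and Problem 1 is solved in §III-B and §III-C. In §III-D we relax the choice of trial space and viscosity. In §III-E we turn to control and observer design. We use four published results.

- **(R1)** [21]. Let $(A_1,B_1)$ be a controllable pair of matrices and $Q\ge0$. Then $A_1^*S+SA_1-SB_1B_1^*S+Q=0$ has a largest symmetric solution $S$. Moreover, $\langle Sq_0,q_0\rangle$ is the infimum of $\int_0^\infty(\langle Qq,q\rangle+|g|^2)dt$ subject to $\dot q=A_1q+B_1g$, $q(0)=q_0$ and $q(t)\to0$.
- **(R2)** (Gearhart–Prüss [23]). A $C_0$-semigroup on a Hilbert space is exponentially stable if the resolvent of its generator exists and is bounded on $\operatorname{Re}s\ge0$.
- **(R3)** (Wei [24, Theorem 1.3]). Let $G$ generate a contraction semigroup on a Hilbert space. If $|(i\theta-G)z|\ge\alpha|z|$ for all $\theta\in\mathbb R$ and $z\in D(G)$, then $\|e^{tG}\|\le e^{\pi/2-\alpha t}$.
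- **(R4)** (Borichev–Tomilov [25, Theorem 2.4]). Let $G$ generate a bounded semigroup on a Hilbert space and have no spectrum on $i\mathbb R$, and let $p>0$. Then $\|(i\theta-G)^{-1}\|=O(|\theta|^p)$ as $|\theta|\to\infty$ if and only if $\|e^{tG}G^{-1}\|=O(t^{-1/p})$ as $t\to\infty$.

### A. The residual control problem

With the constraint $x(t)\in V$, equation (1) becomes a finite-dimensional DAE with input $f$. Following the method of [1], we represent its solutions as outputs of a linear system.

**Lemma 1.** *A pair $(x,f)$ with $x(t)\in V$ solves (1) if and only if*
$$\dot q=A_Vq+g,\qquad x=Jq+k,\qquad f=g-Nq-Ak$$
*for locally square integrable $g$ and $k$ with values in $Z_V$ and $V_0$. In that case $|f|^2=|g|^2+|Nq|^2+|Ak|^2$.*

*Proof.* Given a solution, put $q=Fx$, $k=x-Jq$ and $g=\dot q-A_Vq$. The converse follows by substitution. The three terms of $f$ are mutually orthogonal by (3) and the choice of $J$. ∎

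**Problem 2 (Residual control).** Given $q_0\in Z_V$, find the infimum of $\int_0^\infty|f|^2dt$ over the solutions of (1) with $x(t)\in V$, $Fx(0)=q_0$ and $Fx(t)\to0$.

By Lemma 1 it suffices to take $k=0$. The pair $(A_V,I)$ is controllable, so by (R1) the infimum is $\langle Sq_0,q_0\rangle$, where $S\ge0$ is the largest symmetric solution of
$$A_V^*S+SA_V-S^2+N^*N=0. \tag{4}$$

**Definition 3 (Closed model).** We call $S$ the *Riccati viscosity*. The *closed model* is $G_V=A_V-S$, and $T_V(t)=e^{tG_V}$.

**Proposition 1.** *For all $w,q$ in the complexification of $Z_V$,*
$$|w-G_Vq|^2=|w-AJq|^2+2\operatorname{Re}\langle Sq,w\rangle. \tag{5}$$

*Proof.* Expanding the square gives
$$|w-G_Vq|^2=|w-A_Vq|^2+2\operatorname{Re}\langle Sq,w\rangle+|Sq|^2-2\operatorname{Re}\langle Sq,A_Vq\rangle .$$
By (4), the last two terms add up to $|Nq|^2$. Finally, $|w-A_Vq|^2+|Nq|^2=|w-AJq|^2$. ∎

Taking $w=sq$ gives
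$$|(s-G_V)q|^2=|(sF-A)Jq|^2+2\operatorname{Re}s\,\langle Sq,q\rangle. \tag{6}$$
For a differentiable path $q$ in $Z_V$, put $f=\dot q-AJq$ and $\sigma=\langle Sq,q\rangle$. Taking $w=\dot q$ gives
$$|\dot q-G_Vq|^2=|f|^2+\dot\sigma. \tag{7}$$
In particular, along $q(t)=T_V(t)q_0$,
$$\sigma\text{ is nonincreasing},\qquad \int_t^\infty|f|^2dr\le\sigma(t). \tag{8}$$

### B. Uniform stability of the closed model

**Theorem 1 (Uniform stability).** *Assume (2). For every trial space $V$ the following holds.*

1. *$\|T_V(t)\|\le e^{\omega t}$.*
2. *$|(s-G_V)q|\ge\gamma(s)|q|$ for all $q$ and all $s$ with $\operatorname{Re}s\ge0$.*
3. *If $\psi>0$, then $\|T_V(t)\|\le Me^{-\alpha t}$, where $M$ and $\alpha>0$ depend only on $\omega$ and $\psi$. If in addition $\omega=0$, then*
$$\|T_V(t)\|\le e^{\pi/2-\psi t}.$$

*Proof.* Since $S\ge0$, we have $\langle G_Vq,q\rangle\le\langle AJq,FJq\rangle\le\omega|q|^2$. This proves 1. Statement 2 follows from (6). For $\omega=0$, statement 3 now follows from (R3).

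For general $\omega$, let $\mathcal C$ be the class of square matrices $G$, of any size, with $\|e^{tG}\|\le e^{\omega t}$ and $\|(s-G)^{-1}\|\le1/\psi$ on $\operatorname{Re}s\ge0$. By 1 and 2, $G_V\in\mathcal C$.

We claim that some integer $t_0\ge1$ satisfies $\|e^{t_0G}\|\le1/2$ for all $G\in\mathcal C$. Otherwise choose $G_j\in\mathcal C$ with $\|e^{jG_j}\|>1/2$ for $j=1,2,\dots$. The Hilbert direct sum $\bigoplus_je^{tG_j}$ is a $C_0$-semigroup, and the resolvent of its generator is bounded by $1/\psi$ on $\operatorname{Re}s\ge0$. By (R2) its norm tends to zero, a contradiction. Thus we can take $M=2e^{\omega t_0}$ and $\alpha=(\ln2)/t_0$. ∎

**Corollary 1 (Decay rates).** *Consider the semigroup case.*

1. *If $T$ is contractive and $\|T(\tau)\|\le1/2$, then $\|T_V(5\tau)\|\le1/2$ for all $V$.*
2. *Assume (2), and let $\lambda$ exceed the growth bound of $T$. Let $S_\lambda$ be the Riccati viscosity of $A-\lambda I$. Then $\|e^{t(A_V-S_\lambda)}\|\le Me^{\lambda t}$, with $M$ independent of $V$.*
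3. *Let $T$ be contractive, and let $A$ have no spectrum on $i\mathbb R$. Suppose that $|T(t)z|\le c_0t^{-1/p}|Az|$ for some $p>0$ and all $z\in D(A)$, $t>0$. Then $|T_V(t)v|\le ct^{-1/p}|Av|$ for $v\in V$, with $c$ independent of $V$.*

*Proof.* In 1, we have $1/\psi\le\int_0^\infty\|T(t)\|dt\le2\tau$, and $e^{\pi/2-5/2}<1/2$. For 2, apply Theorem 1 to $A-\lambda I$.

For 3, take any sequence of trial spaces $V_j$. By Theorem 1, $\bigoplus_jG_{V_j}$ generates a contraction semigroup, and its resolvent on $i\mathbb R$ is bounded in norm by that of $A$. Applying (R4) first to $A$ and then to the direct sum gives
$$\sup_j\ \sup_{t>0}\ t^{1/p}\|T_{V_j}(t)G_{V_j}^{-1}\|<\infty .$$
Since the sequence was arbitrary, the supremum over all $V$ is finite. It remains to note that $|G_Vv|=|Av|$, by (6) with $s=0$. ∎

**Remark 1 (Examples).** Corollary 1 applies to any exponentially stable damped wave equation, with conforming elements of any degree on any mesh. It also applies to the example motivating [1]. Suppose a diffusion has an invariant probability measure $\mu$. Its forward Kolmogorov semigroup, acting on densities relative to $\mu$, is contractive on $L^2(\mu)$. If it decays exponentially on the functions of mean zero, then so do all closed models on that subspace, uniformly. The diffusion may be degenerate.

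### C. Convergence of the closed model

Let $R_V$ denote the projection onto $V$ which is orthogonal in $X$.

**Theorem 2 (Convergence).** *Consider the semigroup case. Assume (2) and $M_0=\sup_t\|T(t)\|<\infty$.*

1. *If $(V_n)$ is complete, then $T_{V_n}$ converges to $T$ and $T_{V_n}^*$ converges to $T^*$.*
2. *If $\kappa^2=\int_0^\infty\|T(t)\|^2dt<\infty$, then for all $V$ and $v\in V$,*
$$\sup_{t\ge0}|T_V(t)v-T(t)v|\le\kappa\inf\big\{\|\dot\phi-A\phi\|_{L^2}:\ \phi\in H^1(\mathbb R_+,V),\ \phi(0)=v\big\}.$$
*For $v=R_Vz$ with $z\in D(A^2)$, the right side is at most $\sqrt2\,\kappa\,\|(I-R_V)T(\cdot)z\|_{H^1(\mathbb R_+,X)}$.*

*Proof.* By variation of constants and (8),
$$T_V(t)v-T(t)v=\int_0^tT(t-r)f(r)\,dr,\qquad \|f\|_{L^2}^2\le\langle Sv,v\rangle. \tag{9}$$
Every $\phi$ in statement 2 is admissible in Problem 2. Hence the Cauchy–Schwarz inequality gives the first bound. For the second, take $\phi=R_VT(\cdot)z$. With $e=(I-R_V)T(\cdot)z$ we have $\dot\phi-A\phi=Ae-\dot e$. This proves 2.

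For 1, we write $T_n$, $S_n$, $R_n$, $\Pi_n$ for the objects attached to $V_n$.

*Convergence of $T_n$.* Fix $z\in D(A^2)$ and $\varepsilon>0$, and put $\phi(t)=e^{-\varepsilon t}T(t)z$. Then $\phi\in H^1(\mathbb R_+,X)$ and $\dot\phi-A\phi=-\varepsilon\phi$. By dominated convergence, $R_n\phi\to\phi$ in $H^1(\mathbb R_+,X)$. Using $R_n\phi$ in Problem 2 gives
$$\limsup_n\,\langle S_nR_nz,R_nz\rangle\le\|\varepsilon\phi\|_{L^2}^2\le\varepsilon M_0^2|z|^2/2 .$$
Since $\varepsilon$ is arbitrary,
$$\langle S_nR_nz,R_nz\rangle\to0. \tag{10}$$
By (9), $T_n(t)R_nz\to T(t)z$ uniformly on bounded intervals. The bound $\|T_n(t)\|\le e^{\omega t}$ lets us replace $R_n$ by $\Pi_n$ and pass to all $z\in Z$ by density.

*Convergence of the adjoints.* Fix $\ell\in Z$ and $t>0$. For continuous $g:[0,t]\to V_n$, solve $\dot q=G_{V_n}q+g$ with $q(0)=0$. By (7), the function $f=\dot q-Aq$ satisfies $\|f\|_{L^2(0,t)}\le\|g\|_{L^2(0,t)}$. Moreover,
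$$\int_0^t\langle T_n^*(t-r)\Pi_n\ell,g(r)\rangle dr=\langle\ell,q(t)\rangle=\int_0^t\langle T^*(t-r)\ell,f(r)\rangle dr .$$
Taking the supremum over $g$ of norm one gives
$$\|T_n^*(\cdot)\Pi_n\ell\|_{L^2(0,t)}\le\|T^*(\cdot)\ell\|_{L^2(0,t)}. \tag{11}$$
Convergence of $T_n$ implies that $T_n^*(\cdot)\Pi_n\ell\to T^*(\cdot)\ell$ weakly in $L^2(0,t;Z)$. By (11) the convergence is strong.

Finally,
$$|T_n^*(h)\Pi_n\ell-\Pi_n\ell|^2\le(1+e^{2\omega h})|\Pi_n\ell|^2-2\langle\Pi_n\ell,T_n(h)\Pi_n\ell\rangle .$$
The right side tends to zero as $h\to0$, uniformly in $n$, because $T_n(\cdot)\Pi_n\ell$ converges uniformly near zero. By the semigroup property, the functions $T_n^*(\cdot)\Pi_n\ell$ are equicontinuous on $[0,t]$. Their $L^2$ convergence is therefore uniform convergence. ∎

Theorems 1 and 2 solve Problem 1. Applying Theorem 2 to $A-\lambda I$ shows that the models of Corollary 1(2) converge as well.

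### D. Other trial spaces and other viscosities

If stationary problems for $A$ can be solved, the trial functions need no smoothness and no boundary conditions.

**Theorem 3 (Arbitrary subspaces).** *Consider the semigroup case. Assume (2), and let $T$ be exponentially stable. For a finite-dimensional $W\subset Z$, put $V=A^{-1}W$ and*
$$\widehat T_W(t)=AT_V(t)A^{-1}|_W .$$
*Then $\|\widehat T_W(t)\|=\|T_V(t)\|$, so the semigroup bounds of Theorem 1 hold for $\widehat T_W$. If $\Pi_{W_n}\to I$ strongly, then $\widehat T_{W_n}$ and its adjoint converge to $T$ and $T^*$.*

*Proof.* By (6) with $s=0$, the map $U=G_VA^{-1}|_W$ is an isometry of $W$ onto $V$. Since $\widehat T_W(t)=U^{-1}T_V(t)U$, the norms agree.

The spaces $V_n=A^{-1}W_n$ are complete. Put $Q_n=U_n\Pi_{W_n}$, fix $z\in Z$, and let $v_n=A^{-1}\Pi_{W_n}z$. Then $Q_nz=G_{V_n}v_n$, so Theorem 2 gives
$$\int_0^tT_n(r)Q_nz\,dr=T_n(t)v_n-v_n\longrightarrow\int_0^tT(r)z\,dr .$$
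Let $z'$ be the weak limit of a subsequence of $Q_nz$. By convergence of the adjoints, the left side tends weakly to $\int_0^tT(r)z'dr$ along it. Hence $z'=z$.

As $|Q_nz|\le|z|$, it follows that $Q_n\to I$ strongly. The same holds for $Q_n^*$, since $|Q_n^*z-z|^2\le2|z|^2-2\langle z,Q_nz\rangle$. Both claims now follow from $\widehat T_{W_n}(t)\Pi_{W_n}=Q_n^*T_n(t)Q_n$. ∎

Alternatively, a dissipative boundary condition can be kept as an algebraic equation. Let $X$ be continuously embedded in $Z$, and let $A:X\to Z$ and $H:X\to Y$ be bounded. Assume that
$$2\langle Ax,x\rangle\le|Hx|^2\ \ (x\in X),\qquad A|_{\ker H}\text{ generates a contraction semigroup }T\text{ on }Z. \tag{12}$$
The case $H=0$ is the semigroup case with $\omega=0$. For the wave equation with boundary damping $\partial_\nu u+u_t=0$, the inequality holds with $H(u,u_t)=(\partial_\nu u+u_t)/\sqrt2$.

For $V\subset X$, let $S$ be the Riccati viscosity of the DAE
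$$\dot x=Ax+f,\qquad 0=Hx+\eta .$$
This is (1) in $Z\oplus Y$, with the operators $x\mapsto(x,0)$ and $x\mapsto(Ax,Hx)$. Its Galerkin matrix is $A_V=\Pi A|_V$, and the term $H_V^*H_V$ is added to (4), where $H_V=H|_V$. For a symmetric operator $D$ on $V$, put
$$E(t)=e^{t(A_V-H_V^*H_V-D)},\qquad \widehat S=S(I+S)^{-1}.$$

**Lemma 2.** *Assume (12) and $0\le D\le bS$, where $b\ge0$. Put $K(t)=8+4(b+4)t$. Then $E(t)$ is a contraction, and for $v\in V$,*
$$|E(t)v-T(t)v|^2\le K(t)\langle Sv,v\rangle, \tag{13}$$
$$|E(t)v-T(t)v|^2\le(4+K(t))\langle\widehat Sv,v\rangle. \tag{14}$$

*Proof.* Along $x=E(\cdot)v$, assumption (12) gives
$$\tfrac{d}{dt}|x|^2\le-2\langle Dx,x\rangle, \tag{15}$$
so $E(t)$ is a contraction.

Let $\zeta(t)=e^{t(A_V-S)}v$, $f=\dot\zeta-A\zeta$ and $\sigma_0=\langle Sv,v\rangle$. By (8),
$$\langle S\zeta,\zeta\rangle\le\sigma_0,\qquad \int_0^\infty(|f|^2+|H\zeta|^2)dt\le\sigma_0 .$$
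The difference $e=x-\zeta$ satisfies $\dot e=A_Ve-(H_V^*H_V+D)(e+\zeta)-\Pi f$. Using (12) and completing squares, we get
$$\tfrac{d}{dt}|e|^2\le|H\zeta|^2+\tfrac12\langle D\zeta,\zeta\rangle+2|f||e| .$$
Hence $m=\max_{[0,t]}|e|$ obeys $m^2\le(1+bt/2)\sigma_0+2m\sqrt{t\sigma_0}$. This implies $m^2\le K(t)\sigma_0/4$.

For $z\in\ker H$, the difference $e=T(\cdot)z-\zeta$ satisfies $\dot e=Ae-f$ and $He=-H\zeta$. It therefore obeys the same differential inequality. Integrating and letting $z\to v$ in $Z$ gives $|T(t)v-\zeta(t)|^2\le K(t)\sigma_0/4$. The triangle inequality yields (13).

Now write $v=v_1+v_2$, with $v_1=(I+S)^{-1}v$ and $v_2=Sv_1$. Then $\langle Sv_1,v_1\rangle+|v_2|^2=\langle\widehat Sv,v\rangle$. Apply (13) to $v_1$ and the bound $\|E(t)-T(t)\|\le2$ to $v_2$. The Cauchy–Schwarz inequality gives (14). ∎

**Theorem 4 (Weak boundary conditions and inexact viscosity).** *Assume (12), and fix $a,b>0$. For each $V\subset X$, choose a symmetric $D$ with*
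$$a\widehat S\le D\le bS .$$

1. *If $T$ is exponentially stable, the semigroups $E$ are uniformly exponentially stable.*
2. *They converge to $T$ along any sequence with $\operatorname{dist}_X(z,V_n)\to0$ for all $z\in\ker H$.*

*Proof.* Choose $t_1$ with $\|T(t_1)\|\le1/4$, and put $t_0=8(4+K(t_1))/a$. Let $x=E(\cdot)v$ with $|v|=1$. By (15), some $r\in[0,t_0]$ satisfies $\langle Dx(r),x(r)\rangle\le1/(2t_0)$. Applying (14) to $x(r)$ gives
$$|x(t_0+t_1)|\le|x(r+t_1)|\le\frac14+\Big(\frac{4+K(t_1)}{2at_0}\Big)^{1/2}=\frac12 .$$
This proves 1.

On $\ker H$ the norm of $X$ is equivalent to the graph norm, by the open mapping theorem. The proof of (10) therefore applies for $z\in D((A|_{\ker H})^2)$, since also $HR_n\phi\to H\phi=0$ in $L^2$. Statement 2 follows from (13), contractivity and density. ∎

**Remark 2 (Choice of viscosity).** For the conclusions of Theorem 4 it suffices to know $S$ up to constant factors. One may also take $D=\widehat S$, which has norm at most one.

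### E. Control and observer design

We return to the semigroup case, with $T$ contractive. The model $G_V$ does not depend on the actuators or sensors.

**Theorem 5 (Uniform stabilizability and detectability).** *Let $T$ be contractive, and let $B$ and $C$ be bounded input and output operators.*

1. *If $(A,C)$ is detectable, the semigroups generated by $G_V-\Pi C^*C|_V$ are uniformly exponentially stable.*
2. *If $(A,B)$ is stabilizable, the same holds for $G_V-\Pi BB^*|_V$.*

*Proof.* Choose a bounded $L$ and $\delta>0$ such that $|(i\theta-A-LC)z|\ge\delta|z|$ for all $\theta\in\mathbb R$ and $z\in D(A)$. Let $v$ be a unit vector in the complexification of $V$, and put $g=(i\theta-G_V+\Pi C^*C)v$.

Since $G_V$ is dissipative, $|Cv|^2\le\operatorname{Re}\langle g,v\rangle\le|g|$. By (6),
$$\delta\le|(i\theta-G_V)v|+\|L\||Cv|\le|g|+(\|C\|+\|L\|)|g|^{1/2}.$$
So $|g|$ has a positive lower bound independent of $\theta$, $v$ and $V$. Now (R3) gives 1.

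The same computation, with $A^*,B^*,I$ in place of $G_V,C,\Pi$, shows that $A^*-BB^*$ is exponentially stable if $(A,B)$ is stabilizable. Then so is its adjoint $A-BB^*$. Thus $(A,B^*)$ is detectable, and 2 follows from 1. ∎

In particular, every bounded damping $-C^*C$ which stabilizes the PDE exponentially also stabilizes the closed models of the undamped equation, uniformly in $V$.

**Theorem 6 (Uniform observability).** *Let $A$ be skew-adjoint and let $C:X\to Y$ be bounded. Suppose that for some $\tau,c_1,c_2>0$,*
$$c_1|z|\le\|CT(\cdot)z\|_{L^2(0,\tau)}\le c_2|z|\qquad(z\in X).$$
*For each $\delta>0$ there is a constant $c$, independent of $V$, such that*
$$|x(0)|^2\le c\int_0^{\tau+\delta}\big(|Cx|^2+\langle Dx,x\rangle\big)dt$$
*in both of the following cases:*

1. *$\dot x=G_Vx$ and $D=S$;*
2. *$C$ is bounded on $Z$, $\dot x=A_Vx$ and $D=\widehat S$.*

*Proof.* Put $d=\int_0^\delta\langle Dx,x\rangle dt$.

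In case 1, (8) gives $\int_\delta^\infty|f|^2dt\le\sigma(\delta)\le d/\delta$. For $h\in C^1([0,\tau],Z)$ we have
$$\Big\|C\int_0^{\cdot}T(\cdot-r)h(r)\,dr\Big\|_{L^2(0,\tau)}\le c_2\|h\|_{L^1(0,\tau)} .$$
For $h\in C^1([0,\tau],X)$ this is Minkowski's inequality. It extends by density, since convolution with $T$ maps $C^1([0,\tau],Z)$ continuously into $C([0,\tau],X)$. Taking $h=f(\delta+\cdot)$ gives
$$c_1|x(\delta)|\le\|Cx\|_{L^2(\delta,\tau+\delta)}+c_2\sqrt{\tau d/\delta}.$$
Since $|x(0)|^2=|x(\delta)|^2+2d$, the claim follows.

In case 2, choose $r\in[0,\delta]$ with $\langle\widehat Sx(r),x(r)\rangle\le d/\delta$. Apply (14) to $x(r)$, with $H=0$, zero viscosity and $b=0$. Since $|x|$ is constant,
$$c_1|x(0)|\le\|Cx\|_{L^2(r,r+\tau)}+\|C\|\sqrt{\tau(4+K(\tau))d/\delta}.\qquad∎$$

Case 2 is an inequality of the kind assumed in [14]. These results lead to the following design procedure.

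- **Step 1.** Choose $V\subset D(A)$, and compute $A_V$ and $N^*N$.
- **Step 2.** Solve (4) and put $G_V=A_V-S$.
- **Step 3.** Apply the usual finite-dimensional LQ or minimax design to $(G_V,\Pi B,C|_V)$.

The convergence of this procedure follows from the classical argument, cf. [9], whose hypotheses have now been verified. We include the proof.

**Corollary 2.** *Let $T$ be contractive, $B$ and $C$ bounded, $(A,B)$ stabilizable and $(A,C)$ detectable. Consider the minimization of $\int_0^\infty(|Cx|^2+|u|^2)dt$ subject to $\dot x=Ax+Bu$, $x(0)=z$. Along any complete sequence, the optimal cost operators of the closed models converge strongly to that of this problem. Their optimal controls from $\Pi_nz$ converge in $L^2(\mathbb R_+)$ to its optimal control.*

*Proof.* In the $n$th model substitute $u=-B^*x+w$, and write $(Cx,u)=\mathcal O_nz+\mathcal T_nw$. By Theorem 5(2), the maps $\mathcal O_n:Z\to L^2$ and $\mathcal T_n:L^2\to L^2$ are uniformly bounded.

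By Theorem 5(1), $\|x\|_{L^2}\le c(|z|+\|Cx\|_{L^2}+\|u\|_{L^2})$. Hence finite cost implies $w\in L^2$, and $\mathcal T_n^*\mathcal T_n\ge c'I$ with $c'>0$ independent of $n$. The minimizer and the cost operator are
$$w_n=-(\mathcal T_n^*\mathcal T_n)^{-1}\mathcal T_n^*\mathcal O_nz,\qquad P_n=\mathcal O_n^*\big(I-\mathcal T_n(\mathcal T_n^*\mathcal T_n)^{-1}\mathcal T_n^*\big)\mathcal O_n .$$
The same formulas hold for the PDE.

By Theorem 2 and the Dyson–Phillips series, the semigroups generated by $G_{V_n}-\Pi_nBB^*|_{V_n}$ and their adjoints converge. They share an exponential bound, so dominated convergence gives strong convergence of $\mathcal O_n$, $\mathcal T_n$ and their adjoints. Uniform coercivity gives strong convergence of the inverses. The claims follow. ∎

The properties used in this proof are preserved under taking adjoints. It therefore also covers the dual problem $\dot z=A^*z-C^*u$, $z(0)=\ell$, with cost $\int_0^\infty(|B^*z|^2+|u|^2)dt$. By Kalman's duality, its optimal control is the kernel of the minimax observer of $\langle\ell,x(t)\rangle$ for
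$$\dot x=Ax+Bf,\qquad x(0)=0,\qquad y=Cx+\eta,\qquad \|(f,\eta)\|_{L^2}\le1 .$$

Finally, Step 1 cannot be reduced to computing $A_V$. Let $Z=\ell^2$ and $V_n=\operatorname{span}(e_1,\dots,e_n)$. Let $\mathcal G$ be the class of bounded generators of exponentially stable contraction semigroups on $Z$.

**Theorem 7 (The Galerkin matrix is not enough).** *For arbitrary maps $\Gamma_n:\mathbb R^{n\times n}\to\mathbb R^{n\times n}$ there is $A\in\mathcal G$ with the following property. Either the semigroups $e^{t\Gamma_n(A_{V_n})}$ do not converge to $e^{tA}$, or no tail of their sequence is uniformly exponentially stable.*

## IV. Conclusions

One infinite horizon control problem for a DAE yields uniformly stable Galerkin models for all exponentially stable contraction semigroups on Hilbert spaces. For every contraction semigroup, the same models satisfy the classical approximation hypotheses of LQ control for all bounded stabilizable and detectable input and output operators, provided the trial spaces are complete.

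Three limitations remain. The viscosity is dense in general, and we do not know whether a sparse one can work in this generality. The uniform semigroup bounds require (2) or (12) in the inner product used for the computation. The error bound involves approximation in the graph norm, and may be weaker than the best bounds for particular schemes.

## Appendix

*Proof of Theorem 7.* We use a diagonal argument of the kind employed for lower bounds in [26]. Suppose that convergence and eventual uniform stability hold for all $A\in\mathcal G$. Put $\varepsilon_k=2^{-k}$ and $\ell=\sum_k\varepsilon_k^{1/2}e_k$. Define
$$\Phi(A)=\int_0^\infty|e^{tA}\ell|^2dt,\qquad \Phi_n(A)=\int_0^\infty|e^{t\Gamma_n(A_{V_n})}\Pi_n\ell|^2dt .$$
By dominated convergence, $\Phi_n(A)\to\Phi(A)$ for all $A\in\mathcal G$.

Start with $A^0=-I$ and $k_1=1$. Suppose $A^{j-1}\in\mathcal G$ is the direct sum of a matrix on the coordinates below $k_j$ and of $-I$ on the others. Let $\widetilde A^j$ be obtained by changing the entry $(k_j,k_j)$ to $-\varepsilon_{k_j}$. Then $\widetilde A^j\in\mathcal G$ and
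$$\Phi(\widetilde A^j)=\Phi(A^{j-1})+\tfrac12-\tfrac12\varepsilon_{k_j}.$$
Choose $n_j\ge k_j$ with $|\Phi_{n_j}(\widetilde A^j)-\Phi(\widetilde A^j)|\le1/j$. Obtain $A^j$ from $\widetilde A^j$ by setting the entries $(k_j,n_j+1)$ and $(n_j+1,k_j)$ equal to $1$ and $-1$. Put $k_{j+1}=n_j+2$.

Let $A$ be the entrywise limit of the $A^j$. All $A^j$ and $A$ are direct sums of scalars $-1$ and blocks
$$\begin{pmatrix}-\varepsilon&1\\-1&-1\end{pmatrix},\qquad 0\le\varepsilon\le1 .$$
These blocks are dissipative, with trace $-1-\varepsilon$ and determinant $1+\varepsilon$. They form a compact set of stable matrices, so they share an exponential bound. Hence all $A^j$ and $A$ belong to $\mathcal G$.

Since $A^j$ and $A$ differ only on coordinates from $k_{j+1}$ on, the common bound gives $\Phi(A^j)\to\Phi(A)$. On the other hand, $A$ and $\widetilde A^j$ have the same Galerkin matrix on $V_{n_j}$. Therefore
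$$\Phi_{n_j}(A)=\Phi_{n_j}(\widetilde A^j)\longrightarrow\Phi(A)+\tfrac12 ,$$
which contradicts $\Phi_n(A)\to\Phi(A)$. ∎

## References

[1] S. Zhuk and M. Petreczky, "Infinite horizon control and minimax observer design for linear DAEs," arXiv:1309.1235.

[2] M. Petreczky and S. Zhuk, "Solutions of differential-algebraic equations as outputs of LTI systems: application to LQ control problems," arXiv:1312.7547.

[3] S. Zhuk and M. Petreczky, "Minimax observers for linear DAEs," arXiv:1608.08039.

[4] H. T. Banks, K. Ito and C. Wang, "Exponentially stable approximations of weakly damped wave equations," in *Estimation and Control of Distributed Parameter Systems*, Birkhäuser, 1991.

[5] E. Zuazua, "Propagation, observation, and control of waves approximated by finite difference methods," *SIAM Rev.* 47, 2005.

[6] F. Kappel and D. Salamon, "On the stability properties of spline approximations for retarded systems," *SIAM J. Control Optim.* 27, 1989.

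[7] J. A. Burns, K. Ito and G. Propst, "On nonconvergence of adjoint semigroups for control systems with delays," *SIAM J. Control Optim.* 26, 1988.

[8] H. T. Banks and K. Kunisch, "The linear regulator problem for parabolic systems," *SIAM J. Control Optim.* 22, 1984.

[9] K. Ito, "Strong convergence and convergence rates of approximating solutions for algebraic Riccati equations in Hilbert spaces," in *Distributed Parameter Systems*, Springer, 1987.

[10] L. R. Tcheugoué Tébou and E. Zuazua, "Uniform exponential long time decay for the space semi-discretization of a locally damped wave equation via an artificial numerical viscosity," *Numer. Math.* 95, 2003.

[11] K. Ramdani, T. Takahashi and M. Tucsnak, "Uniformly exponentially stable approximations for a class of second order evolution equations," *ESAIM Control Optim. Calc. Var.* 13, 2007.

[12] S. Ervedoza, "Spectral conditions for admissibility and observability of wave systems: applications to finite element schemes," *Numer. Math.* 113, 2009.

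[13] L. Miller, "Resolvent conditions for the control of unitary groups and their approximations," *J. Spectr. Theory* 2, 2012.

[14] F. Alabau-Boussouira, Y. Privat and E. Trélat, "Nonlinear damped partial differential equations and their uniform discretizations," arXiv:1506.04163.

[15] E. Trélat, "Stabilization of semilinear PDE's, and uniform decay under discretization," arXiv:1506.05883.

[16] H. Egger and T. Kugler, "Uniform exponential stability of Galerkin approximations for damped wave systems," arXiv:1511.08341.

[17] H. Egger, S. Kurz and R. Löscher, "On the exponential stability of uniformly damped wave equations," arXiv:2311.18084.

[18] R. H. Fabiano, "Stability preserving Galerkin approximations for a boundary damped wave equation," *Nonlinear Anal.* 47, 2001.

[19] B. Turkington, "An optimization principle for deriving nonequilibrium statistical models of Hamiltonian dynamics," arXiv:1207.2692.

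[20] E. J. Parish and K. T. Carlberg, "Windowed least-squares model reduction for dynamical systems," arXiv:1910.11388.

[21] J. C. Willems, "Least squares stationary optimal control and the algebraic Riccati equation," *IEEE Trans. Automat. Control* 16, 1971.

[22] T. G. Wright and L. N. Trefethen, "Pseudospectra of rectangular matrices," *IMA J. Numer. Anal.* 22, 2002.

[23] J. Prüss, "On the spectrum of $C_0$-semigroups," *Trans. Amer. Math. Soc.* 284, 1984.

[24] D. Wei, "Diffusion and mixing in fluid flow via the resolvent estimate," *Sci. China Math.* 64, 2021.

[25] A. Borichev and Y. Tomilov, "Optimal polynomial decay of functions and operator semigroups," *Math. Ann.* 347, 2010.

[26] J. Ben-Artzi, M. J. Colbrook, A. C. Hansen, O. Nevanlinna and M. Seidel, "Computing spectra: on the solvability complexity index hierarchy and towers of algorithms," arXiv:1508.03280.
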